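# DECONVOLUTION OF STEP KERNELS ON THE WHOLE LINE: MONOTONICITY AND THE FOURTH STEP

Claude

*Autonomous unpublished manuscript*

A density with $r\in\mathbb N$ square integrable derivatives is observed through additive errors whose known density is a step function. If the unknown density has bounded support, the mean integrated squared error can be made of order $n^{-2r/(2r+3)}$, whatever the steps. We ask which step kernels keep this rate uniformly over a Sobolev ball when nothing is assumed about support or tails. For almost all positions of the knots, they are precisely the monotone staircases with at least four steps, and we find the exact minimax constant. The other kernels with at least three steps lose a factor $\log n$ or $\log^2 n$ of the sample size. For these we obtain exact constants in the sense of convergence in measure over the knots. Two steps cost a power of $n$ for almost all knots.

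AMS subject classifications: 62G07, 62C20, 11J83, 60G50.
Keywords and phrases: deconvolution, step kernel, Pinsker's constant, simultaneous approximation, random walk.

## 1 Introduction

Histograms and finite mixtures of uniform distributions are among the simplest models for a measurement error, yet they fall outside the classical theory of deconvolution. Hall, Ruymgaart, van Gaans & van Rooij (2001) show how to invert any such kernel by a series of shifted derivatives. When the input has bounded support the series terminates, and their estimator has mean integrated squared error (MISE) of order $n^{-2r/(2r+3)}$. This is the optimal rate for a kernel whose characteristic function decays like $1/|t|$ (Fan (1993)), and we call it the *regular rate*. The number, heights and positions of the steps play no part in it.

On the whole line the series no longer terminates. For the boxcar the regular rate survives if the input has a finite left endpoint or enough moments (Delaigle & Meister (2011), Feuerverger, Kim & Sun (2008)). Without such conditions the zeros of the characteristic function can slow convergence down (Hall & Meister (2007), Meister (2008), Goldenshluger & Kim (2021)). The most general treatment known to us is Belomestny & Goldenshluger (2021), who derive sufficient moment conditions and prove them necessary in some cases. In that theory the zeros form finitely many arithmetic progressions. A kernel with several steps and generic knots is of a different nature: its characteristic function has no real zero, but comes close to zero at irregular intervals.

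In this paper we determine which of these kernels need no tail condition at all, and what the others lose. Let

$$k=\sum_{j=1}^N c_j\mathbf 1_{[s_{j-1},s_j)},\qquad 0=s_0<s_1<\dots<s_N, \tag{1.1}$$

be a known probability density whose jumps $a_j:=c_{j+1}-c_j$, $j=0,\dots,N$, are all nonzero, where $c_0=c_{N+1}=0$. We call $k$ *monotone* if the sequence $c_1,\dots,c_N$ is, which is automatic for $N\le2$. For fixed heights the knots are determined by $\int k=1$ and the ratios

$$\alpha:=(s_1/s_N,\dots,s_{N-1}/s_N).$$

The expressions "almost all knots" and "in measure" refer to Lebesgue measure for $\alpha$.

We observe independent $X_1,\dots,X_n$ with density $Kf:=k*f$. Fix an integer $r\ge1$ and $L>0$. Let $\mathcal F$ be the class of all densities on $\mathbb R$ with $r$ square integrable derivatives and $\|f^{(r)}\|\le L$, where $\|\cdot\|$ is the $L^2$-norm. We write the minimax MISE as

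$$R_n:=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbf E\|\hat f-f\|^2=:C_{r,L}\Big(\frac{\Lambda_n}{n}\Big)^{2r/(2r+3)}, \tag{1.2}$$

$$C_{r,L}:=\frac{2r+3}{3}\,L^{6/(2r+3)}\Big(\frac{r}{\pi(r+3)(2r+3)}\Big)^{2r/(2r+3)}.$$

Here $C_{r,L}$ is the constant of Pinsker (1980) for a transfer function of modulus $1/|t|$. The regular rate holds exactly when $\Lambda_n$ is bounded. For every choice of heights we obtain the following, with explicit constants.

| kernel | behaviour of $\Lambda_n$ | sense |
|---|---|---|
| $N\ge4$, monotone | converges to a finite limit | almost all knots |
| $N\ge4$, not monotone | $\sim\text{const}\cdot\log n$ | in measure |
| $N=3$, monotone | $\sim\text{const}\cdot\log n$ | in measure |
| $N=3$, not monotone | $\sim\text{const}\cdot\log^2 n$ | in measure |
| $N=2$ | $n^{1/(2r+4)+o(1)}$ | almost all knots |

Moreover, the regular rate fails for all knots if $N\le3$, and for all rationally independent knots if $k$ is not monotone. For monotone kernels we give a necessary and sufficient condition that has no exceptional set.

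The closest earlier work on the arithmetic side is Johnstone & Raimondo (2004), who relate deconvolution of a single boxcar in a periodic white noise model to continued fractions. Their exponent for ellipsoids is the one we find for two steps. Simultaneous approximation enters periodic models with several channels in De Canditiis & Pensky (2006). In our problem there is one channel and no period, and the arithmetic comes from the kernel alone.

In Section 2 we compute the mean value that governs the table. Section 3 relates it to the minimax MISE. Monotone kernels are treated in Section 4, and the logarithmic cases in Section 5. The letters $c$ and $C$ denote generic positive constants.

## 2 Examples

Write $\tilde k(t)=\int e^{itx}k(x)dx$ and $s=(s_1,\dots,s_N)$. Then

$$P(t):=-it\,\tilde k(t)=Z(ts),\qquad Z(\theta):=a_0+\sum_{j=1}^Na_je^{i\theta_j}, \tag{2.1}$$

where $\theta$ ranges over the torus $\mathbb T^N=(\mathbb R/2\pi\mathbb Z)^N$. Note that $\sum a_j=0$ and $\sum a_js_j=-1$. The closure $H_s$ of $\{ts:t\in\mathbb R\}$ in $\mathbb T^N$ is a torus whose dimension is the rank of $s_1,\dots,s_N$ over $\mathbb Q$. Using normalized Haar measures, we define for $0\le\varepsilon\le1$

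$$F_\varepsilon:=\frac1{|Z|^2+\varepsilon^2},\qquad G(\varepsilon):=\int_{\mathbb T^N}F_\varepsilon,\qquad G_s(\varepsilon):=\int_{H_s}F_\varepsilon .$$

Thus $G_s=G$ for rationally independent knots. By the Kronecker–Weyl theorem,

$$\frac1T\int_0^TF_\varepsilon(ts)\,dt\to G_s(\varepsilon),\quad\text{as }T\to\infty,\qquad\varepsilon>0. \tag{2.2}$$

**Example 2.1** Let $k$ be monotone. Reflection does not change $R_n$, so we always take monotone kernels to be decreasing. Then the $\gamma_j:=-a_j/c_1$, $j\ge1$, are positive with sum 1, and $Z=c_1(1-\sum\gamma_je^{i\theta_j})$ vanishes only at $\theta=0$.

Near that point we use as coordinates $u=\sum\gamma_j\sin\theta_j$ and the component $v\in\mathbb R^{N-1}$ of $(\sqrt{\gamma_j}\,\theta_j)_j$ orthogonal to $(\sqrt{\gamma_j})_j$. Since $\sum\gamma_j(1-\cos\theta_j)\sim\frac12(u^2+|v|^2)$, we have

$$|Z|^2\sim c_1^2\big(u^2+\tfrac14|v|^4\big),\qquad d\theta\sim(\gamma_1\cdots\gamma_N)^{-1/2}du\,dv,\qquad\text{as }\theta\to0.$$

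Integration over $u$ leaves a singularity $|v|^{-2}$. Hence $G(0)<\infty$ if and only if $N\ge4$. For $N=3$ the integral of $(u^2+\frac14|v|^4+\varepsilon^2)^{-1}$ over any bounded neighbourhood of 0 is asymptotic to $2\pi^2\log(1/\varepsilon)$, so that

$$G(\varepsilon)\sim\frac{\log(1/\varepsilon)}{4\pi\sqrt A},\qquad A:=|a_0a_1a_2a_3|. \tag{2.3}$$

The mean $G_s(0)$ has a meaning in the time domain. Put $\mu=\sum\gamma_j\delta_{s_j}$ and $\sum_{m\ge0}\mu^{*m}=\sum_i\lambda_i\delta_{y_i}$, with distinct $y_i$. The inversion formula of Hall et al. (2001, (4.7)) is $f=c_1^{-1}\sum_i\lambda_i(Kf)'(\cdot-y_i)$. For all knots,

$$G_s(0)=c_1^{-2}\sum_i\lambda_i^2. \tag{2.4}$$

To see this, let $w=\sum\gamma_je^{i\theta_j}$ and $0<z<1$. By Parseval's identity on $H_s$, the mean of $|1-zw|^{-2}$ is the sum of the squared atoms of $\sum z^m\mu^{*m}$. Now let $z\uparrow1$. If $G_s(0)$ is finite, use dominated convergence and $|1-w|\le2|1-zw|$. Otherwise use Fatou's lemma.

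The sum $\sum\lambda_i^2$ is the expected number of common points of two independent renewal processes with step law $\mu$. For independent knots it counts the visits to 0 of a symmetric random walk in dimension $N-1$. The threshold $N=4$ is therefore Pólya's threshold for transience.

**Example 2.2** Suppose $k$ is not monotone, so that at least two of the $a_j$ are positive and at least two are negative. Form one chain of segments from the positive jumps and one from the negative jumps. The chains have equal length. Bend both slightly, keeping their end-to-end distances equal, and join them to a closed polygon. This polygon does not lie in a line, so it gives a zero of $Z:\mathbb T^N\to\mathbb R^2$ at which the differential has rank 2. Consequently $G(\varepsilon)\ge c\log(1/\varepsilon)$.

Now $|Z|$ is the distance covered by Pearson's planar walk with step lengths $|a_j|$. Kluyver's formula says that $J_0(x|Z|)$ has mean $\prod_jJ_0(a_jx)$. Together with $\int_0^\infty xK_0(\varepsilon x)J_0(yx)dx=(y^2+\varepsilon^2)^{-1}$ it yields

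$$G(\varepsilon)=\int_0^\infty K_0(\varepsilon x)B(x)\,dx,\qquad B(x):=x\prod_{j=0}^NJ_0(a_jx). \tag{2.5}$$

See Watson (1944) for the Bessel functions $J_0$ and $K_0$. Uniformly in $0<\varepsilon\le1$ we have $K_0(\varepsilon x)=\log(1/\varepsilon)+O(1+|\log x|)$. If $N\ge4$, then $B(x)=O(x^{-3/2})$ at infinity, and

$$G(\varepsilon)=\log(1/\varepsilon)\int_0^\infty B(x)\,dx+O(1). \tag{2.6}$$

The integral is positive by the preceding paragraph.

**Example 2.3** Let $k$ be nonmonotone with $N=3$. The expansion of $J_0$ at infinity gives

$$B(x)=\frac1{4\pi^2\sqrt A\,x}\sum_{e\in\{-1,1\}^4}\cos\Big(x\sum_je_j|a_j|-\frac\pi4\sum_je_j\Big)+O(x^{-2}),\qquad x\ge1.$$

Since $K_0(\varepsilon x)/x$ decreases, each term of nonzero frequency contributes $O(\log(1/\varepsilon))$ to (2.5). So do the remainder and the interval $[0,1]$. Let $\nu\ge2$ be the number of sign vectors with $\sum e_j|a_j|=0$. Each of them has $\sum e_j=0$, because every $|a_j|$ is smaller than the sum of the others. As $\int_1^\infty K_0(\varepsilon x)x^{-1}dx\sim\frac12\log^2(1/\varepsilon)$, we find

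$$G(\varepsilon)\sim\frac{\nu}{8\pi^2\sqrt A}\log^2(1/\varepsilon). \tag{2.7}$$

For equal $|a_j|$ this reflects the logarithmic singularity of the four-step walk studied by Borwein, Straub, Wan & Zudilin (2012).

**Example 2.4** Let the heights be arbitrary and let the knots have rank $d\le3$. The linear form $u=\sum a_j\theta_j$ does not vanish at $s$, so it can be completed to linear coordinates $(u,v)\in\mathbb R\times\mathbb R^{d-1}$ on $H_s$ near 0. There $|Z|^2\le C(u^2+|v|^4)$, whence $G_s(0)=\infty$.

The first three examples show that for every $N\ge3$

$$G(\varepsilon)\sim D\log^\kappa(1/\varepsilon),\quad\text{as }\varepsilon\downarrow0, \tag{2.8}$$

where $0<D<\infty$ and

$$(\kappa,D)=\begin{cases}(0,\ G(0)),&N\ge4,\text{ monotone},\\ \big(1,\ \int_0^\infty B(x)dx\big),&N\ge4,\text{ not monotone},\\ \big(1,\ 1/(4\pi\sqrt A)\big),&N=3,\text{ monotone},\\ \big(2,\ \nu/(8\pi^2\sqrt A)\big),&N=3,\text{ not monotone}.\end{cases} \tag{2.9}$$

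## 3 A linear estimator and a lower bound to the minimax MISE

Let us write

$$\sigma_\varepsilon^2(t):=\frac{t^2}{|P(t)|^2+\varepsilon^2},\qquad V(T):=\int_0^T\sigma_0^2(t)\,dt .$$

If $V(T)<\infty$, let $\hat f_T$ be the estimator with Fourier transform $(1-|t/T|^r)_+\,n^{-1}\sum_le^{itX_l}/\tilde k(t)$. Plancherel's identity gives

$$R_n\le\sup_{f\in\mathcal F}\mathbf E\|\hat f_T-f\|^2\le L^2T^{-2r}+\frac1{\pi n}\int_0^T\sigma_0^2(t)\{1-(t/T)^r\}^2dt. \tag{3.1}$$

We must show that no estimator can avoid the narrow peaks of $\sigma_0^2$. To this end we perturb a density that is wide enough to resolve them. Gaussian priors and widely spread densities are familiar from Pinsker (1980) and Golubev (1992). The point here is to make the width almost as large as positivity permits.

Fix $\eta>0$, numbers $0<x_0<x_1$, and a continuous function $p>0$ on $[x_0,x_1]$. Consider any sequence of triples $(n,T,\varepsilon)$ such that

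$$T\to\infty,\qquad T^{-2r+\eta}\le\varepsilon\le1,\qquad\limsup\frac1{\pi n}\int_{x_0T}^{x_1T}t^{2r}\sigma_\varepsilon^2(t)p(t/T)\,dt<L^2. \tag{3.2}$$

Put $W:=T^{2r-\eta/2}$, so that $W\varepsilon\to\infty$.

*The perturbations.* Fix a small $\delta>0$. Choose a smooth function $\omega$ supported in $[0,1+\delta]$ with $\sum_{m\in\mathbb Z}\omega^2(x+m)=1$. Choose also a smooth, compactly supported density $\omega_0$ that is at least $1-3\delta$ on $[-\delta,1+2\delta]$. Set

$$f_0(x):=W^{-1}\omega_0(x/W),\qquad b(x):=W^{-1/2}\omega(x/W).$$

The functions $\sqrt2\,b(x)\cos tx$ and $\sqrt2\,b(x)\sin tx$, with $t\in(2\pi/W)\mathbb Z\cap[x_0T,x_1T]$, are orthonormal. Enumerate them as $\varphi_j$, with frequencies $t_j$, and let

$$\tau_j^2:=\frac{\sigma_\varepsilon^2(t_j)\,p(t_j/T)}{nW}.$$

Because $P$ is Lipschitz, $\sigma_\varepsilon^2(t)p(t/T)$ varies by a factor $1+o(1)$ over intervals of length $2\pi/W$, and by a bounded factor over intervals of length $\varepsilon$, uniformly on $[x_0T,x_1T]$. Hence the sums over $j$ below are asymptotic to $W/\pi$ times the corresponding integrals, and a single term is a fraction $O(1/(W\varepsilon))$ of its sum. For some $L_1<L$ we therefore eventually have

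$$\sum_jt_j^{2r}\tau_j^2\le L_1^2,\qquad\max_jt_j^{2r}\tau_j^2=o(1),\qquad\sum_j\tau_j^2=O(T^{-2r}). \tag{3.3}$$

For a real vector $\xi=(\xi_j)$ define

$$u_\xi:=\sum_j\tau_j\xi_j\varphi_j=:b\,h_\xi,\qquad f_\xi:=\Big(1-\int u_\xi\Big)f_0+u_\xi,\qquad S^2(\xi):=\sum_jt_j^{2r}\tau_j^2\xi_j^2,$$

where $h_\xi$ is a trigonometric polynomial of period $W$. Choose $L_2\in(L_1,L)$ and let

$$\Xi:=\{\xi:\ S(\xi)\le L_2,\ \|h_\xi\|_\infty\le T^{-r}\log T\}.$$

If $\xi$ is standard normal, then $\mathbf P(\xi\in\Xi)\to1$. For the first condition this follows from (3.3) and Chebyshev's inequality. For the second, Bernstein's inequality $\|h_\xi'\|_\infty\le x_1T\|h_\xi\|_\infty$ bounds the supremum by twice the maximum over $O(TW)$ points. At each of these points $h_\xi$ is centered normal with variance $O(T^{-2r})$.

Let $\xi$ be within Euclidean distance 1 of $\Xi$. By (3.3) we have, uniformly in such $\xi$,

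$$S(\xi)\le L_2+o(1),\qquad\|u_\xi\|_\infty=O(W^{-1/2}T^{-r}\log T)=o(1/W).$$

Thus $f_\xi=(1+o(1))f_0$ uniformly, and $f_\xi$ is a density. In Leibniz' formula for $u_\xi^{(r)}$ the term $bh_\xi^{(r)}$ has norm $S(\xi)$, and the other terms have norm $O(S(\xi)/(WT))$. Since $\|f_0^{(r)}\|\to0$, it follows that eventually $f_\xi\in\mathcal F$.

*The information.* We have

$$K(be^{it\cdot})(x)=e^{itx}\Big\{b(x)\tilde k(-t)+\int k(y)\,(b(x-y)-b(x))\,e^{-ity}dy\Big\}.$$

Integration by parts in $y$ shows that the last integral has $L^2$-norm at most $C\|b'\|/t\le C/(Wt)$. Taking real and imaginary parts and using orthonormality, we obtain

$$\|K\varphi_j\|\le\frac{|P(t_j)|+C/W}{t_j}\le\frac{1+o(1)}{\sigma_\varepsilon(t_j)}.$$

Another integration by parts gives $m_j:=\int\varphi_j=O(W^{-1/2}/t_j)$, which is $o(W^{1/2}/\sigma_\varepsilon(t_j))$. On the support of $K\varphi_j$ we eventually have $Kf_0\ge(1-3\delta)/W$. The Fisher information of the sample about $\xi_j$ therefore satisfies, uniformly in $j$ and in $\xi$ as above,

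$$I_j(\xi)=n\tau_j^2\int\frac{(K\varphi_j-m_jKf_0)^2}{Kf_\xi}\le(1+o(1))\frac{p(t_j/T)}{1-3\delta}. \tag{3.4}$$

*The prior.* Let $\chi(\xi):=(1-\operatorname{dist}(\xi,\Xi))_+$, and let the density $\varpi$ be proportional to $\chi^2$ times the standard normal density. It is Lipschitz and has compact support. Almost everywhere $|\partial_j\chi|\le\mathbf 1_{\Xi^c}$. With expectations taken under the standard normal law,

$$\int\frac{(\partial_j\varpi)^2}{\varpi}\le\frac{\mathbf E(2\partial_j\chi-\xi_j\chi)^2}{\mathbf E\chi^2}\le\frac{\{1+2\,\mathbf P(\xi\notin\Xi)^{1/2}\}^2}{\mathbf P(\xi\in\Xi)}=1+o(1). \tag{3.5}$$

The coefficient $\psi_j(\xi):=\langle f_\xi,\varphi_j\rangle$ is affine in $\xi$, with $\partial_j\psi_j=\tau_j(1-m_j\langle f_0,\varphi_j\rangle)\sim\tau_j$ uniformly in $j$. By the van Trees inequality (Gill & Levit (1995)), every estimator of $\psi_j$ has Bayes quadratic risk at least

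$$\frac{(\partial_j\psi_j)^2}{\int I_j\varpi+\int(\partial_j\varpi)^2/\varpi}\ \ge\ (1-3\delta+o(1))\frac{\tau_j^2}{1+p(t_j/T)}.$$

Apply this to $\langle\hat f,\varphi_j\rangle$, sum over $j$ by Bessel's inequality, and let $\delta\downarrow0$. We have proved the following.

**Theorem 3.1** *For every kernel (1.1) and every sequence satisfying (3.2),*

$$R_n\ge\frac{1+o(1)}{\pi n}\int_{x_0T}^{x_1T}\sigma_\varepsilon^2(t)\frac{p(t/T)}{1+p(t/T)}\,dt. \tag{3.6}$$

We use this in two ways. First fix $\eta\in(0,1)$, let $\varepsilon=T^{-2+\eta}$, and put $U(T):=\int_T^{2T}\sigma_\varepsilon^2\ge cT^3$. Take $p=1$ on $[1,2]$ and sample size $\lceil(1+4^r/L^2)T^{2r}U(T)\rceil$. Then (3.2) holds. Since $R_n$ is nonincreasing in $n$, it follows for all large $T$ that

$$R_n\ge cT^{-2r}\quad\text{whenever}\quad n\le T^{2r}U(T). \tag{3.7}$$

Secondly, let $\ell_n>0$ satisfy $\log\ell_n=o(\log n)$, and define $T_n$ by

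$$T_n^{2r+3}=\frac{\pi(r+3)(2r+3)L^2n}{r\,\ell_n}.$$

Consider the conditions

$$V(xT_n)\sim\tfrac13\ell_n(xT_n)^3\quad\text{for all }x>0, \tag{3.8}$$

$$\int_{x_0T_n}^{x_1T_n}F_{\varepsilon_n}(ts)\,dt\sim(x_1-x_0)T_n\ell_n\quad\text{for all }0<x_0<x_1, \tag{3.9}$$

where $\varepsilon_n\in[1/T_n,1]$. Under (3.8) the right side of (3.1), with $T=T_n$, is asymptotic to

$$L^2T_n^{-2r}+\frac{\ell_nT_n^3}{\pi n}\int_0^1x^2(1-x^r)^2dx=\frac{2r+3}3L^2T_n^{-2r}=C_{r,L}\Big(\frac{\ell_n}n\Big)^{2r/(2r+3)}.$$

Under (3.9) take $p(x)=x^{-r}-1$ on $[x_0,x_1]\subset(0,1)$. Then (3.2) holds, because $\int_0^1x^{2r+2}(x^{-r}-1)dx=r/\{(r+3)(2r+3)\}$. As $[x_0,x_1]$ expands to $(0,1)$, the bound (3.6) becomes

$$\frac{\ell_nT_n^3}{\pi n}\int_0^1x^2(1-x^r)dx=\frac{2r+3}3L^2T_n^{-2r}.$$

Hence, also along subsequences,

$$\text{(3.8) implies }\limsup\Lambda_n/\ell_n\le1,\qquad\text{(3.9) implies }\liminf\Lambda_n/\ell_n\ge1. \tag{3.10}$$

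By (2.2), condition (3.9) holds for any fixed $\varepsilon>0$ with $\ell_n=G_s(\varepsilon)$. Letting $\varepsilon\downarrow0$ and recalling Examples 2.2 and 2.4, we obtain the negative half of the classification.

**Theorem 3.2** *For every kernel (1.1) we have $\liminf\Lambda_n\ge G_s(0)$. In particular, $n^{2r/(2r+3)}R_n\to\infty$ in each of the following cases:*

*(i) the knots have rank at most 3 over $\mathbb Q$, as they always do when $N\le3$;*

*(ii) the knots $s_1,\dots,s_N$ are rationally independent and $k$ is not monotone.*

## 4 Exact asymptotics for monotone staircases

In this section $k$ is decreasing. Let $d_q$ be the distance from $q\alpha$ to $\mathbb Z^{N-1}$ in the maximum norm, with $d_q=0$ if $N=1$. We divide the frequency axis into the cells

$$\Delta_q:=\{2\pi q/s_N+y:\ |y|\le\pi/s_N\},\qquad q=0,1,\dots$$

For $t\in\Delta_q$ we have $ts_j\equiv\theta_j:=ys_j+2\pi\delta_j$ modulo $2\pi$. Here $\delta_j$ is the signed distance from $qs_j/s_N$ to the nearest integer, so that $\delta_N=0$ and $\max|\delta_j|=d_q$. The distance from $\theta_N$ to $2\pi\mathbb Z$ is $|y|s_N$, and that from $\theta_j$ is at least $2\pi|\delta_j|-|y|s_N$. Therefore, uniformly in $q$,

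$$\operatorname{Re}P(t)=c_1\sum_j\gamma_j(1-\cos\theta_j)\asymp y^2+d_q^2.$$

Since $\sum a_js_j=-1$, we also have

$$\operatorname{Im}P(t)=-(y-y_q^*)+O(y^2+d_q^2),\qquad y_q^*:=2\pi\sum_{j\ge1}a_j\delta_j=O(d_q).$$

As $y^2\le C(|y-y_q^*|+d_q^2)$, these relations combine to $|P(t)|\asymp|y-y_q^*|+d_q^2$. In particular $\sigma_0$ is bounded on $\Delta_0$. For $0\le\varepsilon\le1$ and fixed $\beta>0$, integration gives

$$\int_{\Delta_q}\frac{dt}{|P|^2+\varepsilon^2}\asymp\frac1{d_q^2+\varepsilon},\qquad\int_{\Delta_q}\frac{dt}{|P|^{2+2\beta}}\le Cd_q^{-2-4\beta}. \tag{4.1}$$

For the lower bound, note that $y_q^*$ is near the center of the cell if $d_q$ is small, and that otherwise both sides are of order 1.

Suppose first that

$$\sum_{q=1}^Qd_q^{-2}=O(Q),\quad\text{as }Q\to\infty. \tag{4.2}$$

Then $V(T)=O(T^3)$ by (4.1), and (3.1) gives the regular rate.

Conversely, assume the regular rate. Apply (3.7) with $\eta=\frac12$ and $n=\lfloor T^{2r}U(T)\rfloor$. This yields $U(T)=O(T^3)$, so that

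$$\sum_{q:\,\Delta_q\subset[T,2T]}\frac1{d_q^2+T^{-3/2}}=O(T).$$

Every single term is $O(T)$, which forces $d_q^2\ge c/T$ for large $T$. We may therefore delete $T^{-3/2}$ from the denominators. In particular $d_q>0$ for all large $q$, and hence for all $q\ge1$. Summation over $T=(3/2)^l$ gives (4.2).

To obtain the exact constant, assume that

$$d_q\ge cq^{-w},\quad q\ge1,\qquad\text{for some }0<w<\tfrac12. \tag{4.3}$$

If $0\le q<q'$ and $d_q,d_{q'}\le z$, then $d_{q'-q}\le2z$, so that $q'-q\ge cz^{-1/w}$. Since $d_0=0$, at most $CQz^{1/w}$ of the indices $1,\dots,Q$ satisfy $d_q\le z$. Choose $\beta\in(0,1)$ with $2+4\beta<1/w$. Summing over dyadic $z$ we find $\sum_{q\le Q}d_q^{-2-4\beta}=O(Q)$. Now

$$0\le\frac1{|P|^2}-\frac1{|P|^2+\varepsilon^2}\le\frac{\varepsilon^{2\beta}}{|P|^{2+2\beta}} .$$

By (2.2) and (4.1), all limit points of $3V(T)/T^3$ lie between $G_s(\varepsilon)$ and $G_s(\varepsilon)+C\varepsilon^{2\beta}$. Thus $G_s(0)$ is finite, and (3.8) holds with $\ell_n=G_s(0)$. By (3.10) and Theorem 3.2, $\Lambda_n\to G_s(0)$, and this limit is given by (2.4).

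It remains to see when (4.3) holds. For $N\ge2$ the bound

$$d_q\ge c_wq^{-w},\quad q\ge1,\qquad\text{for every }w>1/(N-1), \tag{4.4}$$

holds for almost all $\alpha$ by the Borel–Cantelli lemma. By the theorems of Roth and Schmidt it also holds whenever $1,\alpha_1,\dots,\alpha_{N-1}$ are algebraic and rationally independent (Schmidt (1980)). For $N\ge4$ it implies (4.3).

**Theorem 4.1** *Let $k$ be decreasing. Then $R_n=O(n^{-2r/(2r+3)})$ if and only if (4.2) holds. Under (4.3),*

$$R_n\sim C_{r,L}\Big(\frac{\sum_i\lambda_i^2}{c_1^2\,n}\Big)^{2r/(2r+3)},\qquad\sum_i\lambda_i^2<\infty, \tag{4.5}$$

*and this risk is attained by $\hat f_{T_n}$ with $\ell_n=G_s(0)$. If $N\ge4$, then (4.5) holds for almost all knots, and for all rationally independent knots with algebraic ratios.*

Theorems 3.2 and 4.1 answer our question: *for almost all knots, the regular rate holds over $\mathcal F$ if and only if $k$ is monotone and $N\ge4$.*

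**Example 4.1** Take heights proportional to $4,3,2,1$ and knots proportional to $1,\sqrt2,\sqrt3,\sqrt5$. The walk of Example 2.1 stays in place with probability $\frac14$, and otherwise moves to one of twelve neighbours in the face-centered cubic lattice. The corresponding integral in Watson (1939) gives

$$\sum_i\lambda_i^2=\frac{3\,\Gamma(1/3)^6}{2^{8/3}\pi^4}=1.792\ldots$$

If the first two heights are interchanged, the regular rate is lost.

Finally let $N=2$ and assume (4.4). The points $q\alpha$, $0\le q\le Q$, are separated by $Q^{-1-o(1)}$ modulo 1. Hence $\sum_{q\le Q}d_q^{-2}\le Q^{2+o(1)}$ and $V(T)\le T^{4+o(1)}$. With $T=n^{1/(2r+4)}$, (3.1) gives $R_n\le n^{-r/(r+2)+o(1)}$.

For the converse, let $Q\asymp T$ be the number of cells contained in $[T,2T]$. Dirichlet's theorem provides $1\le q_0\le Q$ with $d_{q_0}\le1/Q$, and (4.4) forces $q_0\ge Q^{1-o(1)}$. One of the $Q$ cells has index $jq_0$ with $j\le T^{o(1)}$, and then $d_{jq_0}\le T^{-1+o(1)}$. By (4.1) we have $U(T)\ge cT^{4-\eta}$, so (3.7) gives $R_n\ge cn^{-2r/(2r+4-\eta)}$ for every $\eta\in(0,1)$.

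**Theorem 4.2** *Let $N=2$. For almost all $s_1/s_2$, and for all irrational algebraic $s_1/s_2$,*

$$R_n=n^{-r/(r+2)+o(1)}. \tag{4.6}$$

## 5 The MISE when the knots are random

Let $N\ge3$ and fix the heights. If $\kappa>0$ the function $|Z|^{-2}$ is not integrable, and (2.2) must be replaced by a weak law of large numbers. For laws of this kind for circle rotations with a point singularity, see Auer & Schindler (2025). Here the singular set may have positive dimension.

We drop the constraint $\int k=1$ for the moment. Let $s$ be random, with a smooth density $\rho$ whose support is a compact subset of $\{0<s_1<\dots<s_N\}$. Expectations now refer to $s$. Fix $0<\zeta<1$ and $0<x_0<x_1$, and put

$$\varepsilon:=T^{-\zeta},\qquad M:=T^{(1+\zeta)/2},\qquad Y_T:=\frac1T\int_{x_0T}^{x_1T}\{F_\varepsilon(ts)-G(\varepsilon)\}\,dt .$$

We first show that $\mathbf EY_T^2=O(T^{-c})$. A quantity is called negligible if it decreases faster than every power of $T$.

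Let $z_m$, $m\in\mathbb Z^N$, be the Fourier coefficients of $F_\varepsilon$, so that $|z_m|\le z_0=G(\varepsilon)$. The derivatives of $F_\varepsilon$ of order $l$ are $O(\varepsilon^{-2-l})$, and $\varepsilon M=T^{(1-\zeta)/2}$. Hence $\sum_{|m|>M}|z_m|$ is negligible. Up to a negligible error,

$$\mathbf EY_T^2=\sum_{0<|m|,|m'|\le M}z_m\bar z_{m'}\,\frac1{T^2}\int_{x_0T}^{x_1T}\!\!\int_{x_0T}^{x_1T}\tilde\rho(tm-t'm')\,dt\,dt'.$$

If $m'$ is not a positive multiple of $m$, then $|tm-t'm'|\ge x_0T/M$. This is clear for negative multiples, and otherwise follows because nonparallel integer vectors span an area of at least 1. Since $\tilde\rho$ decreases rapidly, all these terms together are negligible.

In the remaining terms $m=je$ and $m'=j'e$, with $e$ a primitive integer vector and $j,j'\ge1$. The normalized double integral is then at most $C/(T|e|\max(j,j'))$ in modulus. Using $2|z_mz_{m'}|\le|z_m|^2+|z_{m'}|^2$ we obtain, up to a negligible error,

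$$\mathbf EY_T^2\le\frac{C\log T}T\sum_{1\le j\le M}\ \sum_{e\in\mathbb Z^N,\ 0<|e|\le M}\frac{|z_{je}|^2}{|e|}. \tag{5.1}$$

For fixed $j$ the numbers $z_{je}$ are the Fourier coefficients of

$$A_j(\theta):=j^{-N}\sum_{l\in\{0,\dots,j-1\}^N}F_\varepsilon\Big(\frac{\theta+2\pi l}j\Big),$$

a nonnegative function with mean $G(\varepsilon)$. Write $\theta=(\theta_1,\theta')$ and $y:=|Z(\theta)-a_1e^{i\theta_1}|$, which is a Lipschitz function of $\theta'$ alone. The mean of $F_\varepsilon$ over $\theta_1$ equals

$$\Psi(\theta')=\{\varepsilon^2+(|a_1|-y)^2\}^{-1/2}\{\varepsilon^2+(|a_1|+y)^2\}^{-1/2}.$$

The second factor is of order 1. On a cube of side $2\pi/j$ the function $\Psi$ therefore varies by at most a factor $C(1+1/(\varepsilon j))$. The mean of $A_j$ over $\theta_1$ is the average of $\Psi$ over a grid of that mesh. Comparing each grid value with the mean over its cube, we get

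$$\sup_{\theta'}\frac1{2\pi}\int_0^{2\pi}A_j(\theta_1,\theta')\,d\theta_1\le C\Big(1+\frac1{\varepsilon j}\Big)G(\varepsilon). \tag{5.2}$$

Let $\Phi_Q$ be the product of $N$ Fejér kernels, with Fourier coefficients $\prod_i(1-|e_i|/Q)_+$. Each factor lies between 0 and $Q$ and has mean 1. Bounding the first factor by $Q$ and applying (5.2) gives

$$\sum_{|e|\le Q/2}|z_{je}|^2\le2^N\int_{\mathbb T^N}A_j\cdot(A_j*\Phi_Q)\le CQ\Big(1+\frac1{\varepsilon j}\Big)G^2(\varepsilon).$$

We insert this in (5.1) and sum over dyadic $Q$ and over $j$. By (2.8),

$$\mathbf EY_T^2\le C\,G^2(\varepsilon)\,\frac{\log^2T}{T}\,\big(M+\varepsilon^{-1}\log T\big)=O(T^{-c}). \tag{5.3}$$

It follows that $Y_T\to0$ almost surely along $T=l^{2/c}$, $l\in\mathbb N$, simultaneously for all rational $\zeta,x_0,x_1$. Successive terms of this sequence have ratio tending to 1. Moreover, the integral of $F_\varepsilon$ is monotone in $\varepsilon$ and in the interval of integration. In view of (2.8), almost every $s$ thus has the property that

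$$\int_{x_0T}^{x_1T}F_\varepsilon(ts)\,dt\sim(x_1-x_0)\,T\,D\,(\zeta\log T)^\kappa \tag{5.4}$$

for all $0<x_0<x_1$ and all $\varepsilon=\varepsilon(T)$ with $\log(1/\varepsilon)/\log T\to\zeta\in(0,1)$.

Next we remove the regularization. We have $\mathbf EF_\varepsilon(ts)=\sum_mz_m\tilde\rho(tm)$. Uniformly in $\varepsilon>0$, this is $O(G(\varepsilon))$ for $t\ge t_0>0$, and asymptotic to $G(\varepsilon)$ as $t\to\infty$. If $|Z(ts)|\le\varepsilon$ somewhere in $[t_0,T]$, then $\int_{t_0}^{T+1}F_\varepsilon(ts)dt\ge c/\varepsilon$ by Lipschitz continuity. For $T\ge1$, Markov's inequality gives

$$\mathbf P\Big(\min_{t_0\le t\le T}|Z(ts)|\le\varepsilon\Big)\le C_{t_0}T\varepsilon\,G(\varepsilon). \tag{5.5}$$

Letting $\varepsilon\downarrow0$ shows that almost surely $P$ has no positive zero. Its zero at the origin is simple, so $V$ is finite. Since $\kappa\le2$, (5.5) also shows that $|P|>T^{-1}\log^{-3}T$ on $[1,T]$ with probability tending to 1. Take $\varepsilon=T^{-1}\log^{-4}T$. On this event $\sigma_0^2\sim\sigma_\varepsilon^2$ uniformly on $[1,T]$.

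With the same $\varepsilon$, the nonnegative variable

$$Y_T^*:=\frac3{DT^3\log^\kappa T}\int_1^T\sigma_\varepsilon^2(t)\,dt$$

has expectation tending to 1. By (5.4), with $\zeta\uparrow1$, it satisfies $\liminf Y_T^*\ge1$ almost surely. Hence $\mathbf E|Y_T^*-1|=\mathbf EY_T^*-1+2\mathbf E(1-Y_T^*)_+\to0$. We conclude that

$$\frac{3V(T)}{DT^3\log^\kappa T}\to1\quad\text{in probability}. \tag{5.6}$$

It remains to return to the MISE. Put $\ell_n:=D\{\log n/(2r+3)\}^\kappa$, and note that $\log T_n\sim\log n/(2r+3)$. The constraint $\int k=1$ is restored by multiplying $s$ by a positive number. This does not affect $\alpha$, nor the validity of (5.4) or (3.8). Also $R_n$ is continuous, hence measurable, in $\alpha$, because estimators may be confined to a fixed ball of $L^2$ and $k$ depends continuously on $\alpha$ in $L^1$.

By (5.4), condition (3.9) holds with $\zeta^\kappa\ell_n$ in place of $\ell_n$ and $\varepsilon_n=T_n^{-\zeta}$. Letting $\zeta\uparrow1$ in (3.10) gives $\liminf\Lambda_n/\ell_n\ge1$ almost surely.

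By (5.6), every subsequence has a further subsequence along which, almost surely, (3.8) holds for all rational $x$, and then by monotonicity for all $x$. Along it $\Lambda_n/\ell_n\to1$ almost surely, by (3.10). Since $\rho$ was arbitrary, we arrive at the following result.

**Theorem 5.1** *Let $N\ge3$, fix the heights, and let $\kappa$ and $D$ be given by (2.9). As a function of the knots,*

$$R_n\Big/\ C_{r,L}\Big(\frac{D\log^\kappa n}{(2r+3)^\kappa\,n}\Big)^{2r/(2r+3)}\ \to\ 1\quad\text{in measure, as }n\to\infty. \tag{5.7}$$

*For almost all knots the lower limit of this ratio equals 1.*

**Remark 5.1** In general (5.7) cannot be strengthened to convergence almost everywhere. Let $k$ be monotone with $N=3$. By Khinchin's theorem (Schmidt (1980)), for almost all $\alpha\in\mathbb R^2$ there are infinitely many $q$ with $d_q^2<1/(q\log q\log\log q)$. For such $q$ choose $T$ so that $\Delta_q$ is centered at $3T/2$. With $\eta=\frac12$, (4.1) gives $U(T)\ge cT^3\log T\log\log T$. Now (3.7), at $n=\lfloor cT^{2r+3}\log T\log\log T\rfloor$, shows that $\Lambda_n\ge c\log n\log\log n$ infinitely often.

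**Remark 5.2** The densities in our lower bound have supports whose length grows like a power of $n$. There is thus no conflict with the regular rate on a fixed interval. Our statements concern the supremum over $\mathcal F$, and they do not exclude faster convergence at an individual $f$.
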